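# Piecewise Sparse Recovery with Inexact Sparsity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise greedy methods take as input the sparsity level $s_i$ of each of the $N$ pieces of a signal. We ask how accurately these levels must be known. Suppose that we have only bounds $k_i$ with $s_i\le k_i\le\eta s_i$, where $\eta$ is an integer. The matrix is controlled only at the true levels, by a bilinear isometry constant $\theta_{\mathbf s}$ lying between the piecewise restricted isometry constants $\delta_{\mathbf s}$ and $\delta_{2\mathbf s}$. We show that, as $\eta\to\infty$, the worst-case recovery threshold is $\theta_{\mathbf s}=(1+o(1))/\sqrt\eta$, uniformly in $N\ge2$. For fixed $\gamma\in(0,1)$ and sufficiently large $\eta$, the condition $\theta_{\mathbf s}\le(1-\gamma)/\sqrt\eta$ allows stable recovery, given a noise bound, by logarithmically many convex programs of polynomial size. At $\theta_{\mathbf s}=1/\sqrt\eta$ no decoder always succeeds. For every $\eta$, a simpler iteration converges linearly when $\theta_{\mathbf s}\le1/(4\sqrt\eta)$. Earlier guarantees require constants of order $1/\eta$ or $1/\sqrt{N\eta}$ in this setting.

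**Keywords** piecewise sparse; sparsity in levels; greedy algorithms; semidefinite programming

**MR(2010) Subject Classification** 90C22; 90C25; 94A12

## 1. Introduction

We study the recovery of $x^*\in\mathbf R^n$ from the measurements
$$b=Ax^*+e,\tag{1.1}$$
where $A\in\mathbf R^{m\times n}$ and $e$ is an arbitrary noise vector. A partition of $\{1,\dots,n\}$ into pieces $D_1,\dots,D_N$ is given. For a vector $\mathbf s=(s_1,\dots,s_N)$ of positive integers, a set $T$ is *$\mathbf s$-sparse* if $|T\cap D_i|\le s_i$ for all $i$. A vector is $\mathbf s$-sparse if its support is. This model is called piecewise sparsity [1] or sparsity in levels [2, 3].

One approach to (1.1) is greedy. The P_OMP algorithm of Zhong and Li [1] adapts CoSaMP [4] by selecting and pruning $s_i$ entries in each piece. Adcock, Brugiapaglia and King-Roskamp [5] proved guarantees for related algorithms under isometry conditions that do not deteriorate with $N$. These methods need the levels as input, and Zhong and Li end their paper by asking how to choose them when they are unknown. The usual remedy is to supply upper bounds; Donato and Levinson [6] observed numerically that a small excess is harmless.

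Another approach is weighted $\ell^1$ minimization [3, 5, 7]. It does not need the exact levels, but its isometry condition deteriorates both with $N$ and with the error in the weights.

This leads to our question. *If every level is known only up to a factor $\eta$, how good must the matrix be at the true levels?* The known greedy guarantees require a constant of order $1/\eta$, and those for weighted $\ell^1$ require one of order $1/\sqrt{N\eta}$. We are not aware of an earlier result that improves on both.

**Remark 1.1** We assume no isometry property at the overestimated levels $\mathbf k$. Under our hypotheses $A$ may have $\mathbf k$-sparse null vectors, so even an exact $\mathbf k$-sparse solution of $Ax=b$ can be wrong. Example 4.3 shows P_OMP returning such a solution.

For the constant $\theta_{\mathbf s}$ of Definition 2.1, the answer is $1/\sqrt\eta$, with no dependence on $N$. Theorem 3.1 reaches a quarter of this value for every $\eta$. Theorem 3.3 reaches any fixed fraction below one when $\eta$ is large enough and a noise bound is known. Example 4.1 shows that recovery can be impossible at $1/\sqrt\eta$ as soon as $N\ge2$. Both algorithms prune by the correlations of the columns as well as by the magnitudes of the entries.

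Several ideas are borrowed. The outer iterations follow CoSaMP and iterative hard thresholding [4, 8]. Thresholding onto incoherent supports appears in [9]. Reweighting by a semidefinite program is used in robust estimation [10], and rows are reweighted in semi-random sparse recovery [11]. Moment relaxations with indicator variables, spread out so as to cover an unknown true subset, come from list-decodable regression [12, 13].

**Organization.** Section 2 gives the preliminaries and the earlier guarantees. Section 3 presents and analyses the two algorithms. Section 4 contains the examples, and Section 5 concludes.

## 2. Preliminaries

Put $G=A^TA-I$, and let $G_{T,U}$ be its submatrix with rows $T$ and columns $U$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $y_T$ is the vector $y$ with its entries outside $T$ set to zero.

**Definition 2.1** *With $T,U$ ranging over the $\mathbf s$-sparse sets, let*
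$$\delta_{\mathbf s}=\max_T\|G_{T,T}\|,\qquad \theta_{\mathbf s}=\max_{T,U}\|G_{T,U}\|.$$

The first is the restricted isometry constant in levels [3]. The second is a piecewise version of the restricted orthogonality constant of [14], with overlapping sets allowed. The following inequality is standard for one piece [15].

**Proposition 2.2** *Let $p,q$ be positive integers. If $T$ is $p\mathbf s$-sparse and $U$ is $q\mathbf s$-sparse, then $\|G_{T,U}\|\le\sqrt{pq}\,\theta_{\mathbf s}$. In particular, the column submatrix $A_T$ satisfies $\|A_T\|^2\le1+p\theta_{\mathbf s}$, and*
$$\delta_{\mathbf s}\le\theta_{\mathbf s}\le\delta_{2\mathbf s}\le2\theta_{\mathbf s}.$$

**Proof** Split $T$ and $U$ into $p$ and $q$ disjoint $\mathbf s$-sparse sets. Then $G_{T,U}$ consists of $pq$ blocks, each of norm at most $\theta_{\mathbf s}$. □

Let $\operatorname{Top}(y,\mathbf k)$ contain the indices of the $k_i$ largest entries of $|y|$ in each $D_i$. Ties are broken arbitrarily, and all of $D_i$ is taken if $k_i\ge|D_i|$. Let $\|y\|_{[\mathbf s]}$ be the maximum of $\|y_T\|$ over $\mathbf s$-sparse $T$.

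**Proposition 2.3** *Let $y=v+\nu$, with $v$ supported on an $\mathbf s$-sparse set $S$. Let $\mathbf k\ge\mathbf s$, let $K$ be a positive integer, and put $\Omega=\operatorname{Top}(y,K\mathbf k)$. Then*
$$\|y_{S\setminus\Omega}\|\le K^{-1/2}\|\nu\|_{[K\mathbf s]}.$$
*For $K=1$ it follows that $\|v_{S\setminus\Omega}\|\le2\|\nu\|_{[\mathbf s]}$.*

**Proof** Suppose that $S\setminus\Omega$ has $d>0$ elements in $D_i$. Then $\Omega\setminus S$ has at least $(K-1)s_i+d\ge Kd$ elements in $D_i$. Choose $Kd\le Ks_i$ of them. On these $y=\nu$, and $|y|$ is at least as large as at each of the $d$ missed indices. Sum the squares over all pieces. □

**Theorem 2.4** ([5, Theorems 5.1 and 5.3]) *Let $x^*$ be $\mathbf s$-sparse and $e=0$.*

(i) *If $\delta_{6\mathbf s}<1/\sqrt3$, then iterative hard thresholding in levels, run with levels $2\mathbf s$, converges linearly to $x^*$.*

(ii) *Weighted $\ell^1$ minimization with weight $\omega_i>0$ on $D_i$ recovers $x^*$ if*
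$$\delta_{2\mathbf s}<\frac1{1+\sqrt{2r}},\qquad r=\frac{\sum_i\omega_i^2s_i}{\min_i\omega_i^2s_i}.$$

Suppose that only $\mathbf k$ is known, with $\mathbf s\le\mathbf k\le\eta\mathbf s$. Part (i), applied to $\mathbf k$, gives the sufficient condition $\theta_{\mathbf s}<1/(6\sqrt3\,\eta)$. In part (ii) with $\omega_i=k_i^{-1/2}$, the ratio $r$ can be as large as $1+(N-1)\eta$.

**Notation.** We write $S=\operatorname{supp}(x^*)$, $\mathbf 1_T$ for the indicator vector of $T$, and $P_T=\operatorname{diag}(\mathbf 1_T)$. For a weight vector $w$ we put $W=\operatorname{diag}(w)$. The entrywise product is $\circ$. As usual for decoders defined by convex programs, we analyse exact solutions and do not track rounding errors.

## 3. Analysis of the iterations

Our hypotheses are as follows.

- The signal $x^*$ is $\mathbf s$-sparse, where $1\le s_i\le|D_i|$. The levels $\mathbf s$ are unknown.
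- An integer vector $\mathbf k$ is given with $\mathbf s\le\mathbf k\le\eta\mathbf s$, for a positive integer $\eta$.

Proposition 2.2 gives
$$\|G_{U,T}\|\le\sqrt\eta\,\theta_{\mathbf s}\qquad\text{for }\mathbf s\text{-sparse }U\text{ and }\mathbf k\text{-sparse }T.\tag{3.1}$$
For two $\mathbf k$-sparse sets the bound is only $\eta\theta_{\mathbf s}$. Thus false columns may interact strongly with each other, and the algorithms must control this themselves.

### 3.1. Relaxed thresholding

> **Algorithm 1: Piecewise relaxed thresholding**
>
> **Input:** $A$, $b$, $\mathbf k$
>
> **Initialization:** $x^0=0$, $w^0=0$
>
> **For** $l=0,1,\dots$
>
> 1. Form the proxy $y=x^l+A^T(b-Ax^l)$.
> 2. Let $w^{l+1}$ maximize $\sum_jw_jy_j^2$ over $w\in[0,1]^n$, subject to
> $$\sum_{j\in D_i}w_j\le k_i\ \ (1\le i\le N),\qquad AWA^T\preceq\tfrac54I,\qquad W_lGWGW_l\preceq\tfrac1{16}W_l,$$
> where $W_l=\operatorname{diag}(w^l)$.
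> 3. Set $x^{l+1}=w^{l+1}\circ y$.

Step 2 is a semidefinite program, and $w=0$ is always feasible. Without its two matrix constraints it would be ordinary piecewise pruning.

**Theorem 3.1** *Under the above hypotheses, if $\theta_{\mathbf s}\le1/(4\sqrt\eta)$, then for all $l\ge0$,*
$$\|x^*-x^l\|\le0.75^l\|x^*\|+14\|e\|.$$

**Proof** Any $w\in[0,1]^n$ satisfying the $N$ linear constraints is a convex combination of indicators of $\mathbf k$-sparse sets. So (3.1) gives
$$\|W^{1/2}GP_S\|^2=\|P_SGWGP_S\|\le\tfrac1{16}.\tag{3.2}$$
Applying this to $w^l$, and using $\|A_S\|^2\le5/4$, we see that $\mathbf 1_S$ is feasible in Step 2. Also, the last constraint is equivalent to $\|W^{1/2}GW_l^{1/2}\|\le1/4$.

We maintain a decomposition
$$x^*-x^l=v^l-W_l^{1/2}g^l,\qquad\operatorname{supp}(v^l)\subseteq S,$$
starting from $v^0=x^*$ and $g^0=0$. Put $\Delta_l=\|v^l\|+\|g^l\|\ge\|x^*-x^l\|$. The error of the proxy is $\nu=y-x^*=G(x^*-x^l)+A^Te$. For every feasible $w$,
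$$\|W^{1/2}\nu\|\le\beta_l:=\tfrac14\Delta_l+\tfrac{\sqrt5}2\|e\|.$$
In particular $\|\nu_S\|\le\beta_l$.

Now take $w=w^{l+1}$. Comparing its objective value with that of $\mathbf 1_S$ gives
$$\sum_{j\in S}(1-w_j)y_j^2\le\sum_{j\notin S}w_j\nu_j^2\le\beta_l^2.\tag{3.3}$$
The next decomposition is given by $v^{l+1}=((I-W)y-\nu)_S$ and $g^{l+1}=(W^{1/2}\nu)_{S^c}$. These have norms at most $2\beta_l$ and $\beta_l$. Hence $\Delta_{l+1}\le3\beta_l$, and
$$\Delta_l\le0.75^l\|x^*\|+6\sqrt5\,\|e\|.\qquad\square\tag{3.4}$$

With a noise bound, approximate proportions of the levels can replace $\mathbf k$.

**Corollary 3.2** *Let $x^*$ be $\mathbf s$-sparse and $\theta_{\mathbf s}\le1/(4\sqrt\eta)$. Suppose we are given $\sigma>0$ with $\|e\|\le\sigma$, and numbers $\rho_i>0$ with*
$$\max_i(s_i/\rho_i)\le\eta\min_i(s_i/\rho_i).$$
*Then at most $n$ runs of Algorithm 1, each of $O(\log(2+\|b\|/\sigma))$ steps and followed by a least-squares fit, produce $z$ with $\|x^*-z\|\le64\sigma$.*

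**Proof** For $\lambda>0$ put $k_i(\lambda)=\min\{|D_i|,\lceil\lambda\rho_i\rceil\}$. These vectors form an increasing chain with at most $n$ members. At $\lambda^*=\max_is_i/\rho_i$ we have $\mathbf s\le\mathbf k(\lambda^*)\le\eta\mathbf s$.

Note that $\|x^*\|\le2(\|b\|+\sigma)$, and take the least $l$ with $0.75^l\cdot2(\|b\|+\sigma)\le\sigma/2$. For each member of the chain in turn, run $l+2$ steps and let $z$ be a least-squares solution on
$$T=\{j:w_j^{l+1}\ge\tfrac12,\ w_j^{l+2}\ge\tfrac12\}.$$
Accept the first $z$ with $\|b-Az\|\le31\sigma$.

At $\lambda^*$, (3.4) gives $\beta_l,\beta_{l+1}\le5\sigma$. By (3.3) and the bound on $\nu_S$, we get $\|x^*_{T^c}\|\le2(\sqrt2+1)5\sigma\le26\sigma$. The residual is then at most $13\sqrt5\,\sigma+\sigma\le31\sigma$. So acceptance occurs at some $\mathbf k\le\eta\mathbf s$.

For that $\mathbf k$, (3.2) still holds. Since $P_T\preceq2W_{l+1}$ and $P_T\preceq2W_{l+2}$, we have $\|G_{T,S}\|\le\sqrt2/4$ and $\|G_{T,T}\|\le1/2$. Thus $h=z-x^*$ satisfies
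$$\|Ah\|^2\ge\tfrac34\|h_S\|^2+\tfrac12\|h_{S^c}\|^2-\tfrac{\sqrt2}2\|h_S\|\|h_{S^c}\|\ge\tfrac14\|h\|^2.$$
Finally, $\|Ah\|\le32\sigma$. □

With equal $\rho_i$ this procedure uses no sparsity information, and $\eta$ is a bound on $\max_{i,j}s_i/s_j$. The corresponding condition for $\ell^1$ minimization in [3] has order $1/\sqrt{N\eta}$.

### 3.2. Recovery up to the threshold

Fix $\gamma\in(0,1)$ and set
$$\kappa=1-\gamma,\qquad\varepsilon=\frac1{\lceil400\gamma^{-2}\rceil},\qquad L=\Big\lceil\frac{\ln(1/\varepsilon)}{2\gamma}\Big\rceil,\qquad\eta_0=\Big(\frac7{\varepsilon^2}\Big)^{4(L+1)},$$
$$\vartheta=\eta^{-1/2},\qquad K=\varepsilon^{-2},\qquad B_l=\Big(\frac7{\varepsilon^2}\Big)^l\eta^{1/4},\qquad\tau_l=\frac{\varepsilon^4}{9B_l^2}.$$

We describe the convex programs through real random vectors. Only first and second moments occur, and every positive semidefinite covariance matrix is realized by a Gaussian vector. The actual variable is therefore a positive semidefinite moment matrix, and the algorithm is deterministic.

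A *selector* is a random vector $\xi$ with $\mathbb E\xi_j^2=\mathbb E\xi_j$ for all $j$. Its mean $w=\mathbb E\xi$ lies in $[0,1]^n$, and $\operatorname{Var}\xi_j=w_j(1-w_j)$. Let $\mathcal X(z,R)$ be the set of selectors with
$$\big|\mathbb E\langle\xi\circ a,G(\xi\circ a)\rangle\big|\le\vartheta\|W^{1/2}a\|^2\quad(a\in\mathbf R^n),\qquad\sum_j(1-w_j)z_j^2\le R^2.\tag{3.5}$$
The first condition is the matrix inequality $-\vartheta W\preceq G\circ\mathbb E\xi\xi^T\preceq\vartheta W$.

Given a noise bound $\sigma>0$, put $R_0=2(\|b\|+\sigma)$. The *estimation program on $\Lambda$* minimizes $\mathbb E\|b-AX\|^2$ over jointly distributed vectors $\xi,X$ supported on $\Lambda$. Its constraints are that $\xi$ is a selector, $\mathbb E\xi_jX_j=\mathbb EX_j$ for all $j$, $\mathbb E\|X\|^2\le R_0^2$, and
$$\mathbb E\|A(X-\xi\circ a)\|^2\ge(1-\vartheta)\,\mathbb E\|X-\xi\circ a\|^2\qquad(a\in\mathbf R^n).\tag{3.6}$$
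Condition (3.6) says that a quadratic polynomial in $a$ is nonnegative. Its coefficients are linear in the moments, so this too is a linear matrix inequality. Both moment sets are compact and convex, and all matrices involved have order at most $2n+1$.

> **Algorithm 2: Piecewise relaxed pursuit**
>
> **Input:** $A$, $b$, $\mathbf k$, $\eta$, $\gamma$, $\sigma$
>
> **Initialization:** $z=0$, $R=R_0$
>
> **While** $\varepsilon R\ge\sigma$
>
> 1. (Initial pruning) Take any $\xi\in\mathcal X(z,R)$ and set $T_0=\{j\in\operatorname{supp}(z):w_j\ge1-\varepsilon\}$.
> 2. (Repeated pruning) For $l=0,\dots,L-1$, put $p=A^T(b-Az_{T_l})$ and $\Omega=\operatorname{Top}(p,K\mathbf k)$. Take $\xi\in\mathcal X(z,R)$ maximizing $\sum_{j\in\Omega}p_j^2\ln(w_j+\tau_l)$, and set
> $$T_{l+1}=\{j\in T_l:\ w_j\ge1-\tau_l,\ |p_j|\le\varepsilon|z_j|\}.$$
> 3. (Identification) Put $\Lambda=\operatorname{Top}\big(z_{T_L}+A^T(b-Az_{T_L}),\mathbf k\big)$.
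> 4. (Estimation) Solve the estimation program on $\Lambda$. Set $z\leftarrow\mathbb EX$ and $R\leftarrow R/2$.
>
> **Output:** $z$

**Theorem 3.3** *Under the hypotheses of this section, suppose that $\eta\ge\eta_0$, $\|e\|\le\sigma$ and*
$$\theta_{\mathbf s}\le\frac{1-\gamma}{\sqrt\eta}.$$
*Then Algorithm 2 solves at most $(L+2)\log_2(1+\|b\|/\sigma)$ convex programs and returns a $\mathbf k$-sparse vector $z$ with*
$$\|x^*-z\|\le\lceil400\gamma^{-2}\rceil\,\sigma.$$

The proof uses an asymmetry between two kinds of error. On an $\mathbf s$-sparse set, false entries perturb the proxy with a factor up to $\kappa$, whereas missing true entries perturb it only with the factor $\vartheta$. We can therefore discard a large amount of the true signal in order to remove almost all of the false mass.

**Residual.** Consider an iteration at whose start $z$ is $\mathbf k$-sparse and $\|x^*-z\|\le R$. By scaling assume $R=1$, so that $\|e\|\le\varepsilon$. The deterministic selector $\mathbf 1_S$ belongs to $\mathcal X(z,1)$, because $\theta_{\mathbf s}\le\vartheta$ and $\|z_{S^c}\|\le1$. Write
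$$x^*-z_{T_l}=v_l-g_l,\qquad v_l=x^*-z_{T_l\cap S},\qquad g_l=z_{T_l\setminus S}.$$
Here $v_l$ is supported on $S$, and $\|g_l\|\le1$. The right side of (3.1) is at most $\kappa$. Since $\eta\ge\eta_0$,
$$\vartheta\le\vartheta B_l\le\varepsilon^2\qquad(0\le l\le L).\tag{3.7}$$

**Initial Pruning.** The first step leaves nearly orthonormal columns.

**Lemma 3.4** *We have $\|G_{T_0,T_0}\|\le3\varepsilon$ and $\|v_0\|\le B_0$.*

**Proof** Let $c$ be a unit vector supported on $T_0$. Put $a_j=c_j/w_j$ on $T_0$ and $a_j=0$ elsewhere. Then $Y=\xi\circ a$ satisfies
$$\mathbb EY=c,\qquad1\le\mathbb E\|Y\|^2\le\frac1{1-\varepsilon},\qquad\mathbb E\|Y-c\|^2\le\frac\varepsilon{1-\varepsilon}.$$
Also $\mathbb E\|AY\|^2=\|Ac\|^2+\mathbb E\|A(Y-c)\|^2$. By (3.5),
$$\|Ac\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon.$$
This holds for every such $c$, so $\|A_{T_0}\|^2\le1+3\varepsilon$. The same identity now gives
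$$\|Ac\|^2\ge1-\varepsilon-\frac{(1+3\varepsilon)\varepsilon}{1-\varepsilon}\ge1-3\varepsilon.$$
Finally, the second condition in (3.5) gives $\|z-z_{T_0}\|\le\varepsilon^{-1/2}$. Hence $\|v_0\|\le1+\varepsilon^{-1/2}\le B_0$. □

**Repeated Pruning.** This is the main estimate.

**Lemma 3.5** *If $l<L$ and $\|v_l\|\le B_l$, then*
$$\|v_{l+1}\|\le B_{l+1},\qquad\|g_{l+1}\|\le\kappa^2\|g_l\|+20\varepsilon.$$

**Proof** Drop the index $l$, and use primes for the index $l+1$. Put $M=3B/\varepsilon$, so that $\tau=(\varepsilon/M)^2$ and $\vartheta M\le3\varepsilon$.

We first bound the proxy. We have $p=v+\nu$ with $\nu=Gv+A^T(e-Ag)$, and $\|e-Ag\|\le1.1$ by Lemma 3.4. By Proposition 2.2 and (3.7),
$$\|\nu\|_{[K\mathbf s]}\le\sqrt K\,\vartheta B+1.1\sqrt{1+K\vartheta}\le2.$$
Proposition 2.3 therefore gives
$$\|p_{S\setminus\Omega}\|\le2\varepsilon.\tag{3.8}$$
The set $\Omega\cup T$ is $2K\eta\mathbf s$-sparse, and $\eta\vartheta=\sqrt\eta\le B^2$. Since $\varepsilon\le1/400$,
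$$\|p_{\Omega\cup T}\|\le B+\frac{\sqrt2B}\varepsilon+1.1\sqrt{1+\frac{2B^2}{\varepsilon^2}}\le M.\tag{3.9}$$

An index leaves $T$ only if $1-w_j>\tau$ or $|z_j|<|p_j|/\varepsilon$. By (3.5) and (3.9),
$$\|z_{T\setminus T'}\|\le\tau^{-1/2}+M/\varepsilon=6B/\varepsilon^2.$$
Thus $\|v'\|\le7B/\varepsilon^2$, which is the first claim.

Next we show that the surviving false entries are almost uncorrelated with $p_S$:
$$|\langle p_S,Gg'\rangle|\le11\varepsilon\|g'\|.\tag{3.10}$$
At the maximizer in Step 2, the derivative of the objective towards the feasible point $\mathbf 1_S$ is nonpositive. Hence
$$\sum_{j\in S\cap\Omega}\frac{p_j^2}{w_j+\tau}\le\sum_{j\in\Omega}\frac{w_jp_j^2}{w_j+\tau}\le M^2.$$
Put $a_j=p_j/(w_j+\tau)$ on $S\cap\Omega$ and $c_j=g'_j/w_j$ on $T'$, both vectors being zero elsewhere. Then
$$p_S=Wa+\tau a+p_{S\setminus\Omega},\qquad\|W^{1/2}a\|\le M,\qquad\|\tau a\|\le\sqrt\tau M=\varepsilon.$$
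The vectors $\xi\circ a$ and $\xi\circ c$ have means $Wa$ and $g'$. Since $w_j\ge1-\tau$ on $T'$,
$$\mathbb E\|\xi\circ a-Wa\|^2\le M^2,\qquad\|W^{1/2}c\|\le2\|g'\|,\qquad\mathbb E\|\xi\circ c-g'\|^2\le4\tau\|g'\|^2.$$
Now write
$$\langle Wa,Gg'\rangle=\mathbb E\langle\xi\circ a,G(\xi\circ c)\rangle-\mathbb E\langle\xi\circ a-Wa,\,G(\xi\circ c-g')\rangle.$$
By polarization of (3.5), the first term has modulus at most
$$\vartheta\|W^{1/2}a\|\|W^{1/2}c\|\le6\varepsilon\|g'\|.$$
In the second term the two random vectors are supported on $S$ and on $T$. By (3.1) and Cauchy–Schwarz, its modulus is at most $2\kappa M\sqrt\tau\|g'\|\le2\varepsilon\|g'\|$. By (3.1) and (3.8), the vectors $\tau a$ and $p_{S\setminus\Omega}$ together contribute at most $3\varepsilon\|g'\|$. This proves (3.10).

To finish, put $Q=P_SG$. From $p=v-g+Gv-Gg+A^Te$ we obtain
$$v=p_S+Qg-Qv-(A^Te)_S,$$
$$\langle p,g'\rangle=-\|g'\|^2+\langle v,Qg'\rangle-\langle Gg,g'\rangle+\langle e,Ag'\rangle.$$
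Substituting the first identity into the second gives
$$\begin{aligned}\|g'\|^2-\langle Qg,Qg'\rangle={}&\langle p_S,Gg'\rangle-\langle p,g'\rangle-\langle Gg,g'\rangle\\&+\langle e,Ag'\rangle-\langle Qv+(A^Te)_S,Qg'\rangle.\end{aligned}$$
The five terms on the right are bounded in modulus as follows.

- The first is at most $11\varepsilon\|g'\|$, by (3.10).
- The second is at most $\varepsilon\|g'\|^2\le\varepsilon\|g'\|$, by the definition of $T'$.
- The third and fourth are at most $3\varepsilon\|g'\|$ and $2\varepsilon\|g'\|$, by Lemma 3.4.
- The fifth is at most $(\vartheta B+2\varepsilon)\kappa\|g'\|\le3\varepsilon\|g'\|$.

By (3.1), $\langle Qg,Qg'\rangle\le\kappa^2\|g\|\|g'\|$. Thus $\|g'\|^2\le(\kappa^2\|g\|+20\varepsilon)\|g'\|$. □

**Piecewise Identification.** With little false mass left, the proxy locates almost all of the signal.

**Lemma 3.6** *We have $\|x^*-x^*_\Lambda\|\le48\varepsilon/\gamma$.*

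**Proof** Lemmas 3.4 and 3.5 give $\|v_L\|\le B_L$ and
$$\|g_L\|\le\kappa^{2L}+\frac{20\varepsilon}{1-\kappa^2}\le\varepsilon+\frac{20\varepsilon}\gamma.$$
The vector thresholded in Step 3 is $x^*+\nu$, where $\nu=G(v_L-g_L)+A^Te$. By (3.1) and (3.7),
$$\|\nu\|_{[\mathbf s]}\le\vartheta B_L+\kappa\|g_L\|+2\varepsilon\le24\varepsilon/\gamma.$$
Apply Proposition 2.3 with $K=1$. □

**Piecewise Estimation.** Least squares is not enough here, since $A_\Lambda$ may have a kernel. The estimation program replaces it.

**Lemma 3.7** *For any $\mathbf k$-sparse set $\Lambda$, a solution of the estimation program satisfies*
$$\|\mathbb EX-x^*_\Lambda\|\le\frac{2\|b-Ax^*_\Lambda\|}{\sqrt{\gamma-\vartheta}}.$$

**Proof** We have $\|x^*\|\le(1-\vartheta)^{-1/2}(\|b\|+\sigma)\le R_0$. So the deterministic pair $(\mathbf 1_{S\cap\Lambda},x^*_\Lambda)$ is feasible. By optimality and the triangle inequality,
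$$\big(\mathbb E\|A(X-x^*_\Lambda)\|^2\big)^{1/2}\le2\|b-Ax^*_\Lambda\|.$$
Write $X-x^*_\Lambda=f-u$, where $f=X-\xi\circ x^*_\Lambda$ and $u=x^*_\Lambda-\xi\circ x^*_\Lambda$. The moment equalities give
$$\mathbb E\langle f,u\rangle=\sum_{j\in\Lambda}\Big(x_j^*\,\mathbb E[(1-\xi_j)X_j]-(x_j^*)^2\,\mathbb E[\xi_j(1-\xi_j)]\Big)=0.$$
By (3.6), $\mathbb E\|Af\|^2\ge(1-\vartheta)\mathbb E\|f\|^2$. Since $u$ is supported on $S$ and $f$ on $\Lambda$, we also have $\|Au\|^2\ge(1-\vartheta)\|u\|^2$ and $|\langle f,Gu\rangle|\le\kappa\|f\|\|u\|$. Therefore
$$\mathbb E\|A(f-u)\|^2\ge(1-\vartheta-\kappa)\big(\mathbb E\|f\|^2+\mathbb E\|u\|^2\big)=(\gamma-\vartheta)\,\mathbb E\|X-x^*_\Lambda\|^2.$$
Jensen's inequality finishes the proof. □

**Proof of Theorem 3.3** Initially $z=0$ is $\mathbf k$-sparse and $\|x^*-z\|\le R$. Suppose that this holds at the start of an iteration, and scale so that $R=1$. By Lemma 3.6,
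$$\|b-Ax^*_\Lambda\|\le\sqrt{1+\vartheta}\,\frac{48\varepsilon}\gamma+\varepsilon\le\frac{50\varepsilon}\gamma.$$
Since $\vartheta\le\gamma/2$, Lemma 3.7 gives
$$\|x^*-\mathbb EX\|\le\frac{48\varepsilon}\gamma+\frac{100\sqrt2\,\varepsilon}{\gamma^{3/2}}\le\frac{190\varepsilon}{\gamma^2}<\frac12.$$
The new iterate is supported on $\Lambda$, so both properties persist when $R$ is halved.

At termination $\|x^*-z\|\le R<\sigma/\varepsilon$. The number of iterations is at most $\max\{0,\log_2(2\varepsilon R_0/\sigma)\}\le\log_2(1+\|b\|/\sigma)$, and each solves $L+2$ programs. □

## 4. Examples

The first two examples use one construction. Given unit vectors $u,v$ with disjoint supports, put
$$A=(I+uv^T+vu^T)^{1/2}.$$
The matrix in parentheses is positive semidefinite and annihilates $u-v$, so $Au=Av$. Since the supports are disjoint,
$$\|G_{T,U}\|=\max\{\|u_T\|\|v_U\|,\ \|v_T\|\|u_U\|\}.\tag{4.1}$$

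**Example 4.1** (Sharpness) Take two pieces of size $\eta$, and let $\mathbf k=(\eta,\eta)$. Put $u=\eta^{-1/2}\mathbf 1_{D_1}$ and $v=\eta^{-1/2}\mathbf 1_{D_2}$. These vectors are sparse at the levels $\mathbf s=(\eta,1)$ and $\mathbf s'=(1,\eta)$, respectively. Both level vectors are compatible with $\mathbf k$, and (4.1) gives
$$\theta_{\mathbf s}=\theta_{\mathbf s'}=1/\sqrt\eta.$$
The two signals give the same noiseless data and have the same total sparsity. No decoder can recover both, whatever its running time and even if it is told the total sparsity. Adding orthonormal columns as further pieces extends the example to every $N\ge2$. Thus Theorem 3.3 cannot hold with $\gamma=0$ for any algorithm.

**Example 4.2** (Weighted $\ell^1$) This example is in the spirit of those in [3]. Take $N\ge2$ pieces of size $(N-1)\eta$ and $\mathbf k=(\eta,\dots,\eta)$. Fix positive weights, constant on each piece, and number the pieces so that $D_1$ has the least weight. Put $\mathbf s=(1,\eta,\dots,\eta)$.

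Let $v$ be the positive constant unit vector on $D_1$. Let $u$ be a positive constant unit vector on $\eta$ indices from each other piece. Then
$$\theta_{\mathbf s}=1/\sqrt{(N-1)\eta},$$
and the weighted norm of $v$ is at most that of $u$. So the $\mathbf s$-sparse signal $u$ is not the unique minimizer. Algorithm 1 recovers it whenever $N\ge17$.

**Example 4.3** (P_OMP with an overestimated level) Take one piece, $s=2$ and $k=2\eta\ge4$. Let $e_0,\dots,e_k$ be orthonormal. Choose $\zeta=\sum_{j=1}^{k-1}\zeta_je_j$ with $\sum_j\zeta_j=0$ and $|\zeta_j|\ge1$, and choose $0<\alpha\le1/(k\|\zeta\|)$. The columns of $A$ are
$$a_0=\sqrt{1-\alpha^2\|\zeta\|^2}\,e_0+\alpha\zeta,\qquad a_j=e_j-\frac1k\sum_{i=1}^ke_i\quad(1\le j\le k).$$
On the last $k$ indices every entry of $G$ equals $-1/k$, and the rest of $G$ has norm $\alpha\|\zeta\|$. Hence $\theta_{\mathbf s}\le3/k=3/(2\eta)$.

Let $b=a_0+\frac\alpha2a_k$. Then $0<\langle a_k,b\rangle<\alpha/2$, while every other column has correlation greater than $\alpha/2$ in modulus. With level $k$, P_OMP first selects $a_0,\dots,a_{k-1}$. These columns are independent, and
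$$b=a_0-\frac\alpha2\sum_{j=1}^{k-1}a_j.$$
The algorithm reaches zero residual in one step, having replaced the small true entry by $k-1$ false ones. Algorithm 1 recovers the signal whenever $\eta\ge36$.

## 5. Conclusion and discussion

When the sparsity levels are known up to a factor $\eta$, the worst-case threshold for $\theta_{\mathbf s}$ is $(1+o(1))/\sqrt\eta$ for any number $N\ge2$ of pieces. Equivalently, for small $\theta_{\mathbf s}$ the levels need only be known up to a factor of about $\theta_{\mathbf s}^{-2}$. This limit is approached with convex programs of polynomial size, whereas P_OMP supplied with the upper bounds can fail at order $1/\eta$.

Two questions remain. First, our $\eta_0$ is very large, of size $\exp(O(\gamma^{-1}\log^2(2/\gamma)))$. For moderate $\eta$ we place the threshold only between $1/(4\sqrt\eta)$ and $1/\sqrt\eta$. Second, the sharp constant concerns $\theta_{\mathbf s}$. All our guarantees hold with $\delta_{2\mathbf s}$ in its place, but Example 4.1 has $\delta_{2\mathbf s}=\sqrt{2/\eta}$ for $\eta\ge2$. The asymptotic threshold for $\delta_{2\mathbf s}$ is therefore determined here only within a factor $\sqrt2$.
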